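\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Beyond linear smoothing: minimax estimation of a Lipschitz-continuous function in presence of Ornstein-Uhlenbeck noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Lipschitz-continuous drift is observed at $N$ equally spaced times in stationary Ornstein-Uhlenbeck noise, and its terminal value is to be estimated. Bernardi, Lanconelli, Lauria and Per\c{c}in computed the worst-case mean square error of exponential smoothing for this problem and found it to be least at a finite sample size. We construct an explicit nonlinear estimator and compute its worst-case error exactly. For every $N\geq2$ and all values of the parameters, this error is strictly smaller than that of every linear estimator, hence of exponential smoothing with any learning rate. When the Lipschitz constant is below an explicit threshold, which is sharp up to a factor $\sqrt2$, the estimator is exactly minimax among all measurable estimators; this gives the finite-sample minimax risk in closed form. We also show that the minimax risk, whether over linear or over arbitrary estimators, is never minimized at a finite sampling rate.
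\end{abstract}

Key words and phrases: Ornstein-Uhlenbeck process, minimax risk, least favourable prior, exponential smoothing, sampling rate.

AMS 2020 classification: 62C20, 62G08, 62M09.

\section{Introduction and statement of the main result}

The accuracy with which a smooth signal can be recovered at a point from Gaussian observations is classically known up to a constant factor. The best linear procedures were studied in \cite{SY} and \cite{IK}; \cite{Donoho} characterizes them through hardest one-dimensional subproblems and shows that their risk is at most $5/4$ times the minimax risk; \cite{SS} shows that they can be improved by nonlinear ones. For recent work on explicit constants, see \cite{Gao} on linear estimation at a boundary point and \cite{Young} on lower bounds. Exact values of the minimax risk under quadratic loss are rare. The basic example is a single normal mean confined to a short interval \cite{CS}.

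In this paper we go past linear procedures, and in a range of parameters all the way to the exact minimax risk, in the model of Bernardi, Lanconelli, Lauria and Per\c{c}in \cite{BLLP}. The observed process is
\begin{align}\label{model}
X_t=m(t)+Y_t,\quad t\in[0,1],
\end{align}
where
\begin{itemize}
\item the unknown drift $m$ belongs to the class $\mathcal{L}_K$ of functions with $|m(t)-m(t')|\leq K|t-t'|$ on $[0,1]$, for a given $K>0$;
\item $Y$ is the stationary Gaussian solution of $dY_t=-\theta Y_tdt+\sigma dB_t$, with $\theta,\sigma>0$, so that $\mathtt{cov}(Y_t,Y_{t'})=ve^{-\theta|t-t'|}$ with $v:=\frac{\sigma^2}{2\theta}$.
\end{itemize}
The data are $X_{1/N},X_{2/N},\dots,X_1$ and the target is $m(1)$. For an estimator $T$ we write
\begin{align*}
\mathcal{R}(T):=\sup_{m\in\mathcal{L}_K}\E[|T-m(1)|^2],\qquad R_N:=\inf_{T\text{ measurable}}\mathcal{R}(T),\qquad A_N:=\inf_{T\text{ affine}}\mathcal{R}(T).
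\end{align*}
Building on \cite{BLL}, the paper \cite{BLLP} considers exponential smoothing with learning rate $\alpha\in[0,1]$, that is $\hat m_1=X_{1/N}$ and $\hat m_i=(1-\alpha)\hat m_{i-1}+\alpha X_{i/N}$. Its main theorem bounds the mean square error of $\hat m_N$, with equality for linear drifts, and thus evaluates $\mathcal{R}(\hat m_N)$.\footnote{The third term of the bound stated in \cite[Theorem 1.1]{BLLP} and the same term at the end of its proof have opposite signs. The latter gives the smaller and exact value. We always compare with the exact value.} For fixed $\alpha\in(0,1)$ this quantity equals $v$ at $N=1$, returns to $v$ as $N\to\infty$, and has a minimum in between. Two questions remain: how much better other estimators can do, and whether a finite optimal sampling rate is a feature of the model or of the method.

To define our estimator, let $N\geq2$, list the observations backwards as $Z_j:=X_{1-j/N}$ for $j=0,\dots,N-1$, and set
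\begin{align*}
\delta:=\frac KN,\qquad \rho:=e^{-\theta/N},\qquad \tau:=\frac{1-\rho}{1+\rho}=\tanh\frac{\theta}{2N}.
\end{align*}
For a window $n\in\{1,\dots,N-1\}$ we use a \emph{level} statistic and a \emph{slope} statistic,
\begin{align}
\bar X_n&:=\frac{1}{1+n\tau}\Big(\frac{1+\tau}{2}(Z_0+Z_n)+\tau\sum_{j=1}^{n-1}Z_j\Big),\label{level}\\
W_n&:=\frac{\delta}{v}\Big(\frac{(1+\tau)(1+(n-1)\tau)}{4\tau}(Z_0-Z_n)+\tau\sum_{j=1}^{n-1}\Big(\frac n2-j\Big)Z_j\Big),\label{slope}
\end{align}
together with the constants
\begin{align*}
V_n&:=\frac{v}{1+n\tau},& s_n&:=\frac{n\delta^2}{4v\tau}\Big(1+n\tau+\frac{n^2-1}{3}\tau^2\Big),\\
B_n&:=\frac{n\delta}{2},& \Lambda_n&:=\frac{n\delta^2}{4v\tau}(1+n\tau)(1+(n-1)\tau).
\end{align*}
The difference
\begin{align}\label{difference}
\Lambda_n-s_n=\frac{\delta^2}{12v}\,n(n-1)\big(3+(2n-1)\tau\big)
\end{align}
vanishes at $n=1$ and increases with $n$. Let $\nu$ be the largest $n\leq N-1$ for which it is smaller than one. For $1\leq n\leq\nu$ our estimator is
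\begin{align}\label{estimator}
T_n:=\bar X_n+B_n\Big((1-\eps_n)\frac{W_n}{1+s_n}+\eps_n\tanh W_n\Big),\quad \eps_n:=\min\Big\{1,\frac{1+s_n-\Lambda_n}{s_n\Lambda_n^2}\Big\}.
\end{align}
Note that $0<\eps_n\leq1$, and that $\eps_n=1$ exactly when $\Lambda_n\leq1$. Finally, with $\xi\sim\mathtt{N}(0,1)$, let
\begin{align*}
M(s):=1-\E\tanh(s+\sqrt s\,\xi),\quad s>0.
\end{align*}
This is the least mean square error for a random sign in Gaussian noise with signal-to-noise ratio $s$, and $M(s)<\frac1{1+s}$. The following is our main result; it is proved in Section \ref{proof main}.

\begin{theorem}\label{main}
Let $K,\theta,\sigma>0$ and $N\geq2$.
\begin{enumerate}[label=(\roman*)]
\item For every $1\leq n\leq\nu$ and $m\in\mathcal{L}_K$,
\begin{align}\label{bound}
\E[|T_n-m(1)|^2]\leq U_n:=V_n+B_n^2\Big(\frac{(1-\eps_n)^2}{1+s_n}+\eps_n(2-\eps_n)M(s_n)\Big),
\end{align}
with equality when $m$ is linear with slope $\pm K$.
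\item The estimator $T_\nu$ is strictly better than every affine estimator. More precisely, for every $\alpha\in[0,1]$,
\begin{align}\label{chain}
U_\nu<A_N=V_\nu+\frac{B_\nu^2}{1+s_\nu}\leq\mathcal{R}(\hat m_N).
\end{align}
\item If $\Lambda_{N-1}\leq1$, then $T_{N-1}=\bar X_{N-1}+B_{N-1}\tanh W_{N-1}$ is minimax among all estimators, and
\begin{align}\label{exact}
R_N=\frac{\sigma^2}{2\theta\,(1+(N-1)\tau)}+\frac{K^2}{4}\Big(1-\frac1N\Big)^2M(s_{N-1}).
\end{align}
The hypothesis holds for all $N\geq2$ if $K(2+\theta)\leq2\sigma$. Conversely, if $\Lambda_{N-1}>1+\frac{s_{N-1}}{1+s_{N-1}}$, then $R_N$ is strictly larger than the right hand side of \eqref{exact}.
\item For all values of the parameters, $R_N\geq\frac15V_{N-1}+\frac45A_N$, and consequently
\begin{align*}
R_N\leq U_\nu<\Big(1+\frac{\theta}{10+4\theta}\Big)R_N.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}\quad
\begin{itemize}
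\item Formula \eqref{exact} holds for $\Lambda_{N-1}\leq1$ and fails for $\Lambda_{N-1}\geq2$. As $\Lambda_{N-1}$ is proportional to $K^2$, the restriction on $K$ is sharp up to a factor $\sqrt2$. For $\Lambda_{N-1}>1$ we do not determine $R_N$, and we do not claim that $T_n$ is minimax.
\item For $N=2$ the problem splits into an unrestricted normal mean and a bounded one, as in \cite[Section 4.2]{AKS}, and \eqref{exact} follows from \cite{CS}. For $N\geq3$ the drift has $N-1$ bounded increments, and the functional of them that is to be estimated is not proportional to the mean of $W_{N-1}$. The new ingredient is Lemma \ref{key}, which controls this mismatch. Its proof adapts the sign-change argument of \cite{CS}. Least favourable priors carried by the boundary of a small convex parameter set were studied in \cite{DasGupta}.
\item The value of $A_N$ in \eqref{chain} is obtained by solving explicitly the hardest one-dimensional subproblem of \cite{Donoho}. The idea that linear minimax rules admit nonlinear improvements is due to \cite{SS}; here the improved rule and its maximal risk are explicit. The constant $\frac45$ in (iv) comes from \cite{DLM}. Applying it only after the level has been removed gives a ratio below the general bound $\frac54$, for instance $\frac{15}{14}$ when $\theta=1$.
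\item The estimator $T_n$ is computed from two running sums. It requires $K$, $\theta$ and $\sigma$, as does the optimal tuning of exponential smoothing. As $K\to0$ we have $\nu=N-1$ and $T_\nu\to\bar X_{N-1}$, which is the maximum likelihood estimator of the static case treated in \cite[Section 3.2]{BLLP}.
\end{itemize}
\end{remark}

Section \ref{rate section} deals with the dependence of the optimal error on $N$. Section \ref{numerical} evaluates the bounds for parameter values used in \cite{BLLP}. All proofs are collected in Section \ref{proofs}.

\section{The role of the sampling rate}\label{rate section}

When $N$ grows and $n/N\to L\in(0,1]$, the constants $s_n$, $\Lambda_n$ and $V_n+B_n^2/(1+s_n)$ converge respectively to
\begin{gather*}
s(L):=\frac{K^2L}{\sigma^2}\Big(1+\frac{\theta L}{2}+\frac{\theta^2L^2}{12}\Big),\qquad \Lambda(L):=\frac{K^2L}{\sigma^2}\Big(1+\frac{\theta L}{2}\Big)^2,\\
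\mathcal{A}(L):=\frac{\sigma^2}{\theta(2+\theta L)}+\frac{K^2L^2}{4(1+s(L))}.
\end{gather*}
Let $\omega$ be the smaller of $1$ and the positive root $L$ of $K^2\theta L^2(3+\theta L)=6\sigma^2$, and set $A_\infty:=\mathcal{A}(\omega)$.

\begin{theorem}\label{rate}
Let $K,\theta,\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item $R_{N'}<R_N$ whenever $N'>N\geq2$ and $N'$ is a multiple of $N$. In particular, $N\mapsto R_N$ has no minimum.
\item The sequence $\{A_N\}_{N\geq2}$ is strictly decreasing and converges to $A_\infty$.
\item The advantage of \eqref{estimator} over linear estimators persists at high frequency:
\begin{align*}
\limsup_{N\to\infty}\ \min_{1\leq n\leq\nu}\mathcal{R}(T_n)<A_\infty\leq\inf_{N\geq1}\ \inf_{\alpha\in[0,1]}\mathcal{R}(\hat m_N).
\end{align*}
\end{enumerate}
\end{theorem}

The finite optimal sampling rate of \cite{BLLP} is therefore a consequence of keeping the learning rate fixed. For large $N$, a suitable $T_n$ improves on exponential smoothing even if the latter is run with its best learning rate and its best sample size. Since consecutive grids are not nested, part (ii) does not follow from a comparison of the available data. The proof is in Section \ref{proof rate}.

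\section{Numerical illustration}\label{numerical}

Table \ref{table} reports rounded values of the limiting formulas. The column $v$ is the high-frequency limit of the error of exponential smoothing at a fixed positive learning rate. No linear estimator goes below $A_\infty$ at any $N$, whereas \eqref{estimator} eventually does. The last column is the limit of the lower bound in Theorem \ref{main}(iv), which applies to all estimators.

\begin{table}[h]
\centering
\begin{tabular}{ccccccc}
\toprule
$\theta$ & $\sigma$ & $K$ & $\omega$ & $v$ & $A_\infty$ & lower bound\\
\midrule
1 & 1 & 0.5 & 1 & 0.5 & 0.378 & 0.369\\
1 & 1 & 1.2 & 1 & 0.5 & 0.443 & 0.421\\
1 & 1 & 2 & 0.642 & 0.5 & 0.470 & 0.443\\
2 & 0.5 & 0.5 & 0.806 & 0.0625 & 0.0500 & 0.0463\\
\bottomrule
\end{tabular}
\caption{High-frequency limits for parameter values considered in \cite{BLLP}.}\label{table}
\end{table}

In the first row $K(2+\theta)\leq2\sigma$, so \eqref{exact} gives the minimax risk for every $N\geq2$. Its limit is $\frac13+\frac1{16}M(\frac{19}{48})\approx0.3774$, against $A_\infty\approx0.3781$. Here the nonlinear term contributes little numerically, but no further gain is possible.

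\section{Proofs}\label{proofs}

We begin with the algebra of the two statistics, a scalar inequality and a reduction to Bayes risks. The two theorems are then derived from these.

\subsection{The level and slope statistics}\label{algebra}

The vector $Z$ is Gaussian with mean $\mu_j:=m(1-j/N)$, and the target is $\mu_0$. By linear interpolation, the possible means form the set
\begin{align*}
\mathcal{M}:=\{\mu\in\mathbb{R}^N:\ |\mu_j-\mu_{j-1}|\leq\delta\ \text{ for }1\leq j\leq N-1\}.
\end{align*}
Fix a window $n$ and drop it from the notation. The covariance matrix $C=(v\rho^{|i-j|})_{0\leq i,j\leq n}$ satisfies, by the Markov property,
\begin{align}\label{norm}
\|f\|^2:=f^\top C^{-1}f=\frac1v\Big(f_0^2+\sum_{j=1}^n\frac{(f_j-\rho f_{j-1})^2}{1-\rho^2}\Big).
\end{align}
If $f_j=f_0-jd$, then the entries of $vC^{-1}f$ are $\tau f_j$ for $0<j<n$, while the first and last are
\begin{align*}
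\frac{1+\tau}{2}\Big(f_0+d\,\frac{1-\tau}{2\tau}\Big)\quad\text{and}\quad\frac{1+\tau}{2}\Big(f_n-d\,\frac{1-\tau}{2\tau}\Big).
\end{align*}
Put $g_j:=\delta(\frac n2-j)$, so that $g_0=B$. Comparison with \eqref{level} and \eqref{slope} shows that $\bar X=p^\top Z$ and $W=q^\top Z$, where
\begin{align*}
p=VC^{-1}\one,\qquad q=C^{-1}g.
\end{align*}
We have $p^\top\one=1$ and, by symmetry, $p^\top g=q^\top\one=0$. The identity $\sum_{j=1}^{n-1}(\frac n2-j)^2=\frac{n(n-1)(n-2)}{12}$ gives $q^\top g=s$. Hence $\bar X$ and $W$ are independent, with variances $V$ and $s$. Moreover $p_j>0$ and
\begin{align}\label{weights}
B|q_j|\leq\Lambda p_j\quad\text{for all }j,\qquad Bq_n=-\Lambda p_n.
\end{align}
Indeed, $|q_j|/p_j$ equals $\frac\delta V\frac{1+(n-1)\tau}{2\tau}=\frac\Lambda B$ at the two ends and $\frac\delta V|\frac n2-j|$ in between.

For $\mu\in\mathcal{M}$ define $\eta:=q^\top\mu$ and $y:=(\mu_0-p^\top\mu)/B$. By independence, for any function $\psi$,
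\begin{align}\label{split}
\E[|\bar X+B\psi(W)-\mu_0|^2]=V+B^2\,\E[|\psi(W)-y|^2],\qquad W\sim\mathtt{N}(\eta,s).
\end{align}
Linear drifts of slope $\pm K$ give $(\eta,y)=\pm(s,1)$. In general,
\begin{align}\label{region}
|\eta|\leq s\qquad\text{and}\qquad|y-k\eta|\leq1-ks\quad\text{for all }0\leq k\leq1/\Lambda.
\end{align}
For the first inequality, use $q_{n-j}=-q_j$ and $q_j>0$ for $j<n/2$ to get
\begin{align*}
|\eta|=\Big|\sum_{j<n/2}q_j(\mu_j-\mu_{n-j})\Big|\leq\sum_{j<n/2}q_j(g_j-g_{n-j})=s.
\end{align*}
For the second, $w:=p+kBq$ is a probability vector by \eqref{weights}, and so
\begin{align*}
B|y-k\eta|=\Big|\sum_jw_j(\mu_0-\mu_j)\Big|\leq\sum_jw_j(g_0-g_j)=B(1-ks).
\end{align*}

\subsection{A scalar inequality}

In this subsection $\E_\eta$ denotes expectation for $W\sim\mathtt{N}(\eta,s)$, functions without an argument are evaluated at $W$, and
\begin{align*}
h:=\tanh,\qquad \ell:=\frac1{1+s},\qquad M:=M(s),\qquad J:=\E_0\sech^2.
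\end{align*}
We often use Stein's identity $\E_\eta[(W-\eta)f]=s\,\E_\eta f'$. The density of $\mathtt{N}(s,s)$ with respect to $\mathtt{N}(0,s)$ is $e^{w-s/2}$, and $(1-h(w))e^w=\sech w$. Therefore
\begin{align}\label{tilt}
\E_s[(1-h)f]=e^{-s/2}\,\E_0[f\sech],
\end{align}
which vanishes when $f$ is odd. It follows that
\begin{align}\label{moments}
\E_s[(1-h)^2]=\E_s[(1-h)(1-\ell W)]=M=e^{-s/2}\,\E_0\sech.
\end{align}
Also $\E_s[1-\ell W]=\E_s[(1-\ell W)^2]=\ell$. In particular $\ell-M=\E_s[(h-\ell W)^2]>0$.

\begin{lemma}\label{elementary}
For every $s>0$:
\begin{enumerate}[label=(\alph*)]
\item $(1+2s)^{-1/2}\leq J\leq(1+s)^{-1/2}$;
\item $(1+2s)M\geq(1+2s-s^2)J$;
\item $sM\geq1-J$ if $s\leq1$, and $\frac{1+s}{2}\,sM\geq1-J$ if $1\leq s\leq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality $\sech w\geq e^{-w^2/2}$ gives the lower bound, and also $M\geq e^{-s/2}(1+s)^{-1/2}$. By Stein's identity and the Cauchy-Schwarz inequality, $sJ=\E_0[Wh]\leq\sqrt{s(1-J)}$. Thus $sJ^2\leq1-J\leq1-J^2$.

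(b) Let $\tilde\E$ refer to $W\sim\mathtt{N}(0,\frac{s}{1+2s})$ and let $\chi(w):=e^{w^2}\sech^2w$. Both $\chi$ and $\cosh$ increase with $|w|$, so they are positively correlated, and
\begin{align*}
\frac MJ=e^{-s/2}\,\frac{\tilde\E[\chi\cosh]}{\tilde\E\chi}\geq e^{-s/2}\,\tilde\E\cosh=\exp\Big(-\frac{s^2}{1+2s}\Big)\geq1-\frac{s^2}{1+2s}.
\end{align*}

(c) The two lower bounds obtained in (a) give $sM\geq F(s)(1-J)$, where
\begin{align*}
F(s):=\frac{e^{-s/2}}{2}\sqrt{\frac{1+2s}{1+s}}\,\big(1+\sqrt{1+2s}\big).
\end{align*}
The functions $F(s)$ and $\frac{1+s}2F(s)$ are log-concave, so it is enough to check the endpoints of the two intervals:
\begin{align*}
F(0)=1,\qquad F(1)^2=\frac{6+3\sqrt3}{4e}>1,\qquad \Big(\frac32F(2)\Big)^2=\frac{15(3+\sqrt5)}{8e^2}>1.&\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{key}
Let $0<s\leq\Lambda<1+s$ and set
\begin{align*}
\eps:=\min\Big\{1,\frac{1+s-\Lambda}{s\Lambda^2}\Big\},\qquad k:=\min\Big\{1,\frac1\Lambda\Big\},\qquad\psi(w):=(1-\eps)\ell w+\eps h(w).
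\end{align*}
If $|\eta|\leq s$ and $|y-k\eta|\leq1-ks$, then
\begin{align*}
\E_\eta[(\psi-y)^2]\leq\E_s[(\psi-1)^2]=(1-\eps)^2\ell+\eps(2-\eps)M.
\end{align*}
\end{lemma}

\begin{proof}
The equality follows from \eqref{moments} and $1-\psi=(1-\eps)(1-\ell W)+\eps(1-h)$. Put
\begin{align*}
a:=(1-\eps)\ell,\qquad D:=1-ks\geq0,\qquad\gamma:=k-a-\eps=\eps s\ell\,(\Lambda-1)_+\geq0.
\end{align*}
The last identity is clear if $\Lambda\leq1$. If $\Lambda>1$, it follows from $k-\ell=\eps s\ell\Lambda$ and $a+\eps=\ell+\eps s\ell$. Let
\begin{align*}
G(w):=kw-\psi(w)=\gamma w+\eps(w-h(w)),\qquad\text{so that}\quad G'=\gamma+\eps h^2.
\end{align*}

\emph{Step 1: an even majorant.} The function $\beta(\eta):=\E_\eta G=\E_\eta[k\eta-\psi]$ is odd. Its derivative $\gamma+\eps\E_\eta h^2$ is nonnegative, and nondecreasing for $\eta\geq0$. Hence, for $|\eta|\leq s$,
\begin{align*}
2|\beta(\eta)|\leq2\beta(s)\frac{|\eta|}{s}\leq\beta(s)\Big(1+\frac{\eta^2}{s^2}\Big).
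\end{align*}
Writing $y-\psi=(y-k\eta)+(k\eta-\psi)$ and expanding the square, we obtain
\begin{align*}
\E_\eta[(\psi-y)^2]\leq\Phi(\eta):=D^2+D\beta(s)\Big(1+\frac{\eta^2}{s^2}\Big)+\E_\eta[(k\eta-\psi)^2].
\end{align*}
The function $\Phi$ is even and $\Phi(s)=\E_s[(1-\psi)^2]$. We must show that $\Phi\leq\Phi(s)$ on $[0,s]$.

\emph{Step 2: the maximum of $\Phi$ on $[0,s]$ is at an endpoint.} Since $k\eta-\psi=G-k(W-\eta)$, Stein's identity gives
\begin{align*}
\E_\eta[(k\eta-\psi)^2]=k^2s+\E_\eta[G^2-2ksG'].
\end{align*}
As $\eta^2=\E_\eta W^2-s$, the function $\Phi$ differs by a constant from $\E_\eta\varphi$, where
\begin{align*}
\varphi(w):=\kappa w^2+G(w)^2-2ksG'(w),\qquad\kappa:=D\beta(s)/s^2\geq0.
\end{align*}
For $w>0$ we have
\begin{align*}
\frac{\varphi'(w)}{2h(w)\sech^2w}=\cosh^2w\,\Big(\kappa\frac{w}{h(w)}+\frac{G(w)}{h(w)}G'(w)\Big)-2ks\eps.
\end{align*}
The functions $w/h$, $G/h=(\gamma+\eps)w/h-\eps$ and $G'$ are nonnegative and nondecreasing, so the right hand side is nondecreasing; it tends to $+\infty$. Thus there is $w_0\geq0$ with $\varphi'\leq0$ on $(0,w_0)$ and $\varphi'\geq0$ on $(w_0,\infty)$. Because $\varphi'$ is odd, $\Phi'(\eta)=\E_\eta\varphi'$ is a positive multiple of
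\begin{align*}
I(\eta):=\int_0^\infty\varphi'(w)\sinh(\eta w/s)\,e^{-w^2/(2s)}dw.
\end{align*}
If $w_0=0$, then $I(\eta)\geq0$ for $\eta>0$. If $w_0>0$, the ratio $\sinh(\eta w/s)/\sinh(\eta w_0/s)$ decreases in $\eta>0$ for $w<w_0$ and increases for $w>w_0$. Hence $I(\eta)/\sinh(\eta w_0/s)$ is nondecreasing. In both cases $\Phi'$ can change sign on $(0,\infty)$ only from negative to positive, which proves the claim.

\emph{Step 3: comparison of the endpoints.} Since $D+ks=1$,
\begin{align*}
\Phi(s)-\Phi(0)=\E_s[(ks-\psi)(1-\psi)]-\E_0\psi^2.
\end{align*}
From \eqref{moments} and Stein's identity,
\begin{gather*}
\E_s[1-\psi]=a+\eps M,\qquad\E_s[\psi(1-\psi)]=a\eps\big(1-(1+s)M\big),\\
\E_0\psi^2=a^2s+2a\eps sJ+\eps^2(1-J).
\end{gather*}
Substituting these and $k=a+\eps+\gamma$, we find
\begin{align}\label{endpoints}
\Phi(s)-\Phi(0)=\gamma s(a+\eps M)+a\eps P+\eps^2Q,
\end{align}
where $P:=s-1-2sJ+(1+2s)M$ and $Q:=sM+J-1$. Lemma \ref{elementary}(b) gives
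\begin{align}\label{P}
P\geq(1-s)\big((1+s)J-1\big).
\end{align}
If $s\leq1$, then $P\geq0$ by \eqref{P} and Lemma \ref{elementary}(a), and $Q\geq0$ by Lemma \ref{elementary}(c). So \eqref{endpoints} is nonnegative.

Now let $s>1$. From $\Lambda\geq s$ we get $\gamma\geq\eps s\ell(s-1)$ and $\eps\leq s^{-3}$, whence $a/\eps\geq(s^3-1)\ell$. By \eqref{endpoints},
\begin{align*}
\frac{\Phi(s)-\Phi(0)}{\eps^2}\geq\frac a\eps P_1+Q_1,\qquad P_1:=P+(s-1)s^2\ell,\quad Q_1:=\frac{1+s^2}{1+s}\,sM+J-1.
\end{align*}
By \eqref{P} and the upper bound on $J$,
\begin{align*}
P_1\geq(s-1)\Big(s+\frac1{1+s}-\sqrt{1+s}\Big).
\end{align*}
The last bracket is increasing for $s\geq1$, positive at $s=1$ and larger than $\frac12$ at $s=2$. For $1<s\leq2$ we thus have $P_1\geq0$, and $Q_1\geq0$ by Lemma \ref{elementary}(c) and $\frac{1+s^2}{1+s}\geq\frac{1+s}2$. For $s\geq2$ we have $\frac a\eps P_1\geq\frac73\cdot\frac12>1$ and $Q_1\geq-1$. In all cases $\Phi(s)\geq\Phi(0)$.
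\end{proof}

\subsection{Reduction to the increments}

Take $n=N-1$ in Section \ref{algebra} and let $\Delta Z:=(Z_{j-1}-Z_j)_{1\leq j\leq N-1}$. This is a nondegenerate Gaussian vector whose mean $u$ ranges over the cube $[-\delta,\delta]^{N-1}$. It is independent of $\bar X$, because $Cp=V\one$. The level $p^\top\mu$ ranges over $\mathbb{R}$ regardless of $u$, and $\mu_0=p^\top\mu+\lambda(u)$ for a linear form $\lambda$. For a prior $\pi$ on the cube, let $\phi_\pi(\Delta Z)$ be the posterior mean of $\lambda(u)$ and let $r(\pi)$ be its Bayes risk. The next lemma is a standard combination of invariance and Wald's minimax theorem; we include the short proof.

\begin{lemma}\label{reduction}
We have $R_N=V_{N-1}+\max_\pi r(\pi)$. If $\pi^*$ is a maximizer, then $\bar X_{N-1}+\phi(\Delta Z)$ is minimax if and only if $\phi=\phi_{\pi^*}$ almost everywhere. In that case $\phi$ is essentially bounded.
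\end{lemma}

\begin{proof}
Give $u$ the prior $\pi$ and $p^\top\mu$ an independent $\mathtt{N}(0,x)$ prior. The Bayes risk for $\mu_0$ is $\frac{Vx}{V+x}+r(\pi)$, and $x\to\infty$ yields $R_N\geq V+r(\pi)$.

Let $e(u,\phi):=\E_u[|\phi(\Delta Z)-\lambda(u)|^2]$, so that $\bar X+\phi(\Delta Z)$ has risk $V+e(u,\phi)$. All posterior means are bounded by the maximum of $|\lambda|$ on the cube, and $e(\cdot,\phi)$ is continuous for bounded $\phi$. Thus $r$ is an infimum of weakly continuous functionals, and it attains its maximum at some $\pi^*$. Fix $u$, and let $\pi_z$ be the mixture of $\pi^*$ and the point mass at $u$ with weights $1-z$ and $z$. Then
\begin{align*}
r(\pi^*)\geq r(\pi_z)\geq(1-z)\,r(\pi^*)+z\,e(u,\phi_{\pi_z}).
\end{align*}
So $e(u,\phi_{\pi_z})\leq r(\pi^*)$, and bounded convergence as $z\to0$ gives $e(u,\phi_{\pi^*})\leq r(\pi^*)$. This proves the formula and the minimaxity of $\bar X+\phi_{\pi^*}(\Delta Z)$. Conversely, if $\sup_ue(u,\phi)\leq r(\pi^*)$, then $\phi$ is Bayes for $\pi^*$, and so it equals the posterior mean almost everywhere.
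\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{proof main}

\emph{Part (i).} By \eqref{difference}, $s_n\leq\Lambda_n<1+s_n$ for $n\leq\nu$. The bound follows from \eqref{split}, \eqref{region} and Lemma \ref{key}. Since $\psi$ is odd, equality holds at $(\eta,y)=\pm(s,1)$.

\emph{Part (ii).} Let $n=\nu$. As $\ell<1/\Lambda$, we may take $k=\ell$ in \eqref{region}. By \eqref{split}, the risk of the linear estimator $\bar X+\ell BW$ is at most
\begin{align*}
V+B^2\big(\ell^2s+(1-\ell s)^2\big)=V+\ell B^2.
\end{align*}
For the converse, let $f\in\mathcal{M}$ be nonzero and let $\|f\|$ be the norm \eqref{norm} of the whole sample. The average of the risks of $w_*+w^\top Z$ at the means $\pm f$ is at least $(w^\top f)^2/\|f\|^2+(w^\top f-f_0)^2$, by the Cauchy-Schwarz inequality. Minimizing over $w^\top f$ gives
\begin{align}\label{two point}
A_N\geq\frac{f_0^2}{1+\|f\|^2}.
\end{align}
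Set $c:=V(1+s)/B$ and choose
\begin{align}\label{hardest}
f_j:=c+g_j\quad(0\leq j\leq n),\qquad f_j:=\rho^{j-n}f_n\quad(n<j\leq N-1).
\end{align}
The inequality $\Lambda<1+s$ is equivalent to
\begin{align}\label{fn lower}
f_n=c-B>\delta\,\frac{1-\tau}{2\tau}=\frac{\delta}{1-\rho}-\delta,
\end{align}
and in particular $f_n>0$. If $n<N-1$, the maximality of $\nu$ and \eqref{difference} give
\begin{align*}
1+s_n\leq s_n+(\Lambda_{n+1}-s_{n+1})=\frac{n\delta^2}{4v\tau}(1+n\tau)(1+(n+1)\tau),
\end{align*}
which is equivalent to
\begin{align}\label{fn upper}
f_n\leq\delta\,\frac{1+\tau}{2\tau}=\frac\delta{1-\rho}.
\end{align}
Hence $f\in\mathcal{M}$. The indices $j>n$ contribute nothing to \eqref{norm}, so $\|f\|^2=c^2/V+s$. Therefore $1+\|f\|^2=c(c+B)/V$, and
\begin{align}\label{attained}
\frac{f_0^2}{1+\|f\|^2}=\frac{V(c+B)}{c}=V+\ell B^2.
\end{align}
This proves the formula for $A_N$. Finally, $A_N-U_\nu=B^2\eps(2-\eps)(\ell-M)>0$, and $\hat m_N$ is linear in the data.

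\emph{Part (iii).} Let $n=N-1$, and let $\pi_0$ give mass $\frac12$ to each of the points $u=\pm\delta\one$. These are the increments of $\pm g$, and $\lambda(\pm\delta\one)=\pm B$. The likelihood ratio of $Z$ between the means $g$ and $-g$ is $e^{2W}$. It is a function of $\Delta Z$, so it is also the likelihood ratio of $\Delta Z$. Thus $\phi_{\pi_0}=B\tanh W$ and $r(\pi_0)=B^2M(s)$, and Lemma \ref{reduction} gives
\begin{align}\label{lower exact}
R_N\geq V+B^2M(s).
\end{align}
If $\Lambda\leq1$, then $\nu=N-1$ and $\eps=1$, and part (i) shows that $T_{N-1}$ attains this value. This is \eqref{exact}. From $N\tau\leq\theta/2$ and $1/\tau\leq1+2N/\theta$ we obtain
\begin{align*}
\Lambda=\frac{K^2}{4v}\,\frac{N-1}{N}\,\big(1+(N-1)\tau\big)\,\frac{1/\tau+N-2}{N}\leq\frac{K^2}{4v}\Big(1+\frac\theta2\Big)\Big(1+\frac2\theta\Big)=\frac{K^2(2+\theta)^2}{4\sigma^2}.
\end{align*}
So $K(2+\theta)\leq2\sigma$ implies $\Lambda\leq1$ for every $N$.

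Conversely, suppose that equality holds in \eqref{lower exact}. By Lemma \ref{reduction}, $\pi_0$ is a maximizer and the risk of $\bar X+B\tanh W$ is largest at $\mu=g$. Increase the last coordinate of $g$ by $xB/p_n$. For small $x\geq0$ the resulting mean belongs to $\mathcal{M}$, and by \eqref{weights} it has $(\eta,y)=(s-\Lambda x,1-x)$. By \eqref{split} and \eqref{tilt}, the derivative of the risk at $x=0$ is
\begin{align*}
2B^2\,\E_s[(1-h)(\Lambda\sech^2-1)]=2B^2e^{-s/2}(\Lambda S_3-S_1),\qquad S_i:=\E_0\sech^i.
\end{align*}
It must be nonpositive, so $\Lambda\leq S_1/S_3$. On the other hand, Stein's identity gives
\begin{align*}
s(2S_3-S_1)=\E_0[Wh\sech]\geq\E_0[h^2\sech]=S_1-S_3.
\end{align*}
Thus $\Lambda\leq S_1/S_3\leq\frac{1+2s}{1+s}$, as claimed.

\emph{Part (iv).} We use the following result of \cite{DLM}: when $\zeta\in[-1,1]$ is estimated under quadratic loss from one $\mathtt{N}(\zeta,1/s')$ observation, the minimax risk is at least $\frac45$ of the linear minimax risk $\frac1{1+s'}$. As in Lemma \ref{reduction}, this minimax risk is the largest Bayes risk.

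Let $f$ be the vector \eqref{hardest}, and let $p$, $C$ and $V$ now refer to the whole sample. Write $f=\bar f\one+f'$ with $\bar f:=p^\top f$, and put $s':=\|f'\|^2>0$. Then $\one^\top C^{-1}f'=0$ and $\|f\|^2=\bar f^2/V+s'$. Consider the means $\zeta f'$ with $|\zeta|\leq1$, which belong to $\mathcal{M}$. On this segment $\lambda(u)=\zeta f'_0$, and the statistic $f'^\top C^{-1}Z/s'\sim\mathtt{N}(\zeta,1/s')$ is sufficient and depends only on $\Delta Z$. Lemma \ref{reduction} therefore gives
\begin{align*}
R_N\geq V+\frac45\,\frac{(f_0')^2}{1+s'}.
\end{align*}
By the Cauchy-Schwarz inequality and \eqref{attained},
\begin{align*}
V+\frac{(f_0')^2}{1+s'}\geq\frac{(\bar f+f_0')^2}{\bar f^2/V+1+s'}=A_N.
\end{align*}
Hence $R_N\geq\frac15V+\frac45A_N$. Finally, $V\geq\frac{2v}{2+\theta}$, and $A_N<v$ by \eqref{attained} and \eqref{norm}. It follows that $R_N\geq\frac{10+4\theta}{10+5\theta}A_N$, and we conclude with $U_\nu<A_N$. \qed

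\subsection{Proof of Theorem \ref{rate}}\label{proof rate}

\emph{Part (i).} Let $\bar X$ and $\bar X'$ be the level statistics of the whole samples of sizes $N$ and $N'$. By Lemma \ref{reduction}, there is an estimator $T$ with $\mathcal{R}(T)=R_N$ that equals $\bar X$ plus a bounded function of the increments. The finer sample contains the coarser one, so $T=\bar X'+\phi$, where $\phi$ is a function of the finer increments. Now $\phi$ differs by a bounded function from the linear form $\bar X-\bar X'$. This form is not zero, since all weights of $\bar X'$ are positive. Hence $\phi$ is not essentially bounded, and by Lemma \ref{reduction} $T$ is not minimax for the finer sample. Therefore $R_{N'}<R_N$. The case $N=1$ is not a minimum either, since $R_1=v>A_2\geq R_2$.

\emph{Part (ii).} For $b>0$ define $f^b\in\mathcal{M}$ by $f_0^b:=b$ and $f^b_j:=\max\{\rho f^b_{j-1},f^b_{j-1}-\delta\}$. This sequence decreases by steps $\delta$ as long as it exceeds $\frac\delta{1-\rho}=\frac\delta{2\tau}+\frac\delta2$, and geometrically afterwards. With $t_N:=N\tanh\frac\theta{2N}$, formula \eqref{norm} gives
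\begin{gather*}
\|f^b\|^2=E_N(b):=\frac1v\Big(b^2+K^2t_N\,\Sigma_N\Big(\frac bK-\frac1{2t_N}\Big)\Big),\\
\Sigma_N(x):=\frac1N\sum_{j=1}^{N-1}\Big(x-\frac{j-1/2}{N}\Big)_+^2.
\end{gather*}
By \eqref{fn lower} and \eqref{fn upper}, the vector \eqref{hardest} equals $f^b$ for $b=c+B$, and for this $b$ the first term of $\Sigma_N$ is positive. So \eqref{two point} and \eqref{attained} give
\begin{align}\label{dual}
A_N=\max_{b>0}\frac{b^2}{1+E_N(b)},
\end{align}
with a maximizer at which the value of $\Sigma_N$ is positive.

We claim that $\Sigma_{N+1}\geq\Sigma_N$ everywhere; see \cite{BJ} for related monotonicity properties of Riemann sums. Let $x_0:=1-\frac1{2N}$. For $x\leq x_0$ the two quantities are the values at $d=\frac1{N+1}$ and $d=\frac1N$ of the $C^1$ function
\begin{align*}
H(d):=d\sum_{j\geq1}\big(x-(j-\tfrac12)d\big)_+^2.
\end{align*}
If this sum has $i\geq1$ nonzero terms, then $|x-id|\leq d/2$ and
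\begin{align*}
H(d)=ix^2d-i^2xd^2+\Big(\frac{i^3}3-\frac i{12}\Big)d^3,\qquad H'(d)=i\Big((x-id)^2-\frac{d^2}4\Big)\leq0.
\end{align*}
So $H$ is nonincreasing, and the claim holds for $x\leq x_0$. For $x\geq x_0$ all the terms of both sums are positive. With $L_N:=1-\frac1N$ we then have
\begin{align*}
\Sigma_{N+1}'(x)-\Sigma_N'(x)=(L_{N+1}-L_N)(2x-L_N-L_{N+1})\geq0,
\end{align*}
which extends the claim to all $x$.

The sequence $t_N$ is strictly increasing and each $\Sigma_N$ is a nondecreasing function. At the maximizer $b$ of \eqref{dual} for $N+1$ we therefore have $E_{N+1}(b)>E_N(b)$, and so
\begin{align*}
A_{N+1}<\frac{b^2}{1+E_N(b)}\leq A_N.
\end{align*}
By \eqref{difference}, $\nu/N\to\omega$. Hence $A_N\to\mathcal{A}(\omega)$ by \eqref{chain}.

\emph{Part (iii).} The second inequality follows from part (ii), from \eqref{chain} and from $\mathcal{R}(\hat m_1)=v>A_2$. For the first, fix $0<L<\omega$ and let $n=\lfloor LN\rfloor$. For large $N$ we have $1\leq n\leq\nu$, and
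\begin{align*}
U_n\longrightarrow\mathcal{U}(L):=\mathcal{A}(L)-\frac{K^2L^2}{4}\,\eps(L)\big(2-\eps(L)\big)\Big(\frac1{1+s(L)}-M(s(L))\Big),
\end{align*}
where $\eps(L)$ is defined as in \eqref{estimator}. It suffices to show that $\mathcal{U}(L)<\mathcal{A}(\omega)$ for $L$ close to $\omega$. Consider
\begin{align*}
1+s(L)-\Lambda(L)=1-\frac{K^2\theta L^2(3+\theta L)}{6\sigma^2}.
\end{align*}
If this is positive at $L=\omega$, then $\eps(\omega)>0$ and the claim follows by continuity. Otherwise it has a simple zero at $\omega$. In that case $\mathcal{A}(L)-\mathcal{U}(L)$ is at least a positive constant times $\omega-L$ for $L$ near $\omega$. On the other hand, using $s'(L)=\Lambda(L)/L$ we compute
\begin{align*}
\mathcal{A}'(L)=-\frac{K^2L}{4\Lambda(L)}\Big(\frac{1+s(L)-\Lambda(L)}{1+s(L)}\Big)^2,
\end{align*}
so that $\mathcal{A}(L)-\mathcal{A}(\omega)=O((\omega-L)^3)$. The claim follows in this case too. \qed

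\end{document}
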